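# The Cost of Disentangling Long-Short Term States Under Unknown Interventions: A Sharp Statistical-Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) propose to separate the long-term and short-term states of a time series by exploiting interventions that reset the short-term state at unknown times, at rate $\theta$. We determine the statistical-query cost of this task in a basic case of their model. The mixing is orthogonal, there are $n-1$ Gaussian autoregressive long-term states with known coefficient $\rho$, and there is one short-term state with exponential tails and otherwise arbitrary dynamics. The task takes polynomial time in $n$ and $1/\theta$ if the intervention times are known. If they are unknown, polynomially many samples still suffice when computation is unlimited. However, for $\theta\to0$ with $\log(1/\theta)=n^{o(1)}$, a learner that makes $\exp(n^{o(1)})$ statistical queries on windows of length $n^{o(1)}$ needs the precision of

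$$n^{(1-o(1))\kappa}\ \text{samples},\qquad \kappa=\frac{\log(1/\theta)}{\log\frac{1+\rho^2}{1-\rho^2}} .$$

An online algorithm with polynomial memory attains this exponent. The lower bound extends to forecasting under log loss and to low-degree tests on the whole trajectory, and the hard instances satisfy Assumptions A1–A3 of Cai et al. The main step is to show that the largest number of moments a reset process can share with a Gaussian autoregression is $2\kappa\pm O(\log\kappa)$.

## 1 Introduction

An online forecaster has to retain persistent structure while discarding information that a shock has made obsolete. FSNet (Pham et al. 2022) and OneNet (Wen et al. 2024) address this through their update rules. Cai et al. (2025) address it through a generative model, in which unknown interventions cut the short-term state off from its past. They state a block-wise identification theorem and train a network, LSTD, to perform the separation.

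Identification concerns the exact law of the data. It leaves open whether the theorem can be improved to an efficient learning guarantee. Consider their example of exchange rates and tariff policies. An analyst who knows the policy dates can look for the direction in which the correlation between consecutive days vanishes on those dates. Without the dates, the dynamics between policies can compensate for the resets. The question is how complete this compensation can be.

We answer it in terms of moments. Put

$$\sigma^2=1-\rho^2,\qquad \lambda=\frac{1+\rho^2}{1-\rho^2},\qquad \kappa=\frac{\log(1/\theta)}{\log\lambda}.$$

A state that is reset at rate $\theta$ can imitate a long-term state up to degree about $2\kappa$, and no further (Theorem 1). The imitating process is an autoregression that runs backwards in time, and its innovation law contains a small copy of its own stationary law. This copy produces the resets in forward time.

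This threshold yields a lower bound (Theorem 2) and a matching online algorithm (Theorem 3). For example, at $\theta=1/n$ the statistical-query cost is $\exp((1+o(1))\log^2 n/\log\lambda)$, whereas known intervention times make it polynomial. To our knowledge these are the first computational bounds for this model. The passage from moments to complexity adapts methods from non-Gaussian component analysis, and Appendix A separates what is borrowed from what is new.

## 2 Data Generation Process for Time Series Data

Fix $\rho\in(0,1)$ and let $n\ge2$. The observations are

$$\mathbf x_t=\mathbf s_t+d_t\,u\in\mathbb R^n, \tag{1}$$

where $u$ is an unknown unit vector. The long-term state $\mathbf s_t\in u^\perp$ is stationary and satisfies

$$\mathbf s_t=\rho\,\mathbf s_{t-1}+\sigma\boldsymbol\varepsilon_t, \tag{2}$$

with independent standard Gaussian innovations in $u^\perp$. The short-term state is a stationary real Markov chain, independent of $(\mathbf s_t)$, with

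$$d_t\sim\begin{cases}Q(d_{t-1},\cdot),&I_t=0,\\ \nu,&I_t=1,\end{cases}\qquad I_t\sim\mathrm{Bernoulli}(\theta). \tag{3}$$

The indicator $I_t$ is independent of the past. The kernel $Q$ and the law $\nu$ are arbitrary, subject to $\mathbb E\cosh(d_t/2)\le2$. We call $(d_t)$ a **$\theta$-reset chain**.

This is the process of Cai et al. with lag one, one short-term coordinate and orthogonal mixing. Recovering $\pm u$ recovers both blocks. The learner knows $\rho$ and $\theta$.

Write $P_u$ and $\mathbb E_u$ for the law and expectation of the observations. Write $P_0$ and $\mathbb E_0$ for the process that follows (2) in all of $\mathbb R^n$. We will use the backward residuals

$$\mathbf y_t=(\mathbf x_{t-1}-\rho\mathbf x_t)/\sigma,\qquad e_t=\langle u,\mathbf y_t\rangle=(d_{t-1}-\rho d_t)/\sigma .$$

For each of $\mathbf x_t$ and $\mathbf y_t$, the component in $u^\perp$ is standard Gaussian and independent of the component along $u$.

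**Statistical queries.** A query on windows of length $H$ is a measurable function $F(\mathbf x_1,\dots,\mathbf x_H)\in[-1,1]$. An oracle of tolerance $\tau$ returns $\mathbb E_uF$ with error at most $\tau$ (Kearns 1998). This is the precision of an average over $\tau^{-2}$ independent windows. Queries may be adaptive, and computation between them is unlimited.

**Forecasting.** A forecaster is a conditional density $\hat p(\mathbf x_H\mid\mathbf x_{1:H-1})$. Its excess log loss is $\mathbb E_u\log(p_u/\hat p)\ge0$, where $p_u$ is the true transition density.

**Conventions.** Fix any number $G>0$, which will be the forecasting gap. The constants $C,c,\theta_0>0$ depend only on $\rho$ and $G$, and $C,c$ may change between occurrences. We assume $\theta\le\theta_0$ throughout. The variables $Z,Z'$ are independent standard normals, and $h_j$ is the orthonormal Hermite polynomial of degree $j$.

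## 3 Complexity of Disentangling Long-Term and Short-Term States

**Theorem 1 (Moment Threshold of Reset Chains).** *There are integers $k_-\le\kappa\le k_+$ with $|k_\pm-\kappa|\le C\log\kappa$ such that the following hold.*

*(a) For every $\theta$-reset chain there are $\xi\in\{d_0,e_1\}$ and $1\le j\le2k_+$ with $|\mathbb Eh_j(\xi)|\ge18^{-k_+}$.*

*(b) There is a $\theta$-reset chain for which $e_1,\dots,e_T,d_T$ are independent for every $T$, and each has the moments of $Z$ up to degree $2k_--1$. Their densities are smooth, positive and at most $C\sqrt{k_-}$, and $\mathrm{KL}(e_1\|Z)\ge2G+3$. With this chain, the model satisfies Assumptions A1–A3 of Cai et al. at lag one.*

In (b), all joint moments of the process up to degree $2k_--1$ equal those of a Gaussian autoregression.

**Theorem 2 (Lower Bound Under Unknown Interventions).** *Take the chain of Theorem 1(b), put $k=k_-$, and draw $u$ uniformly from the sphere. The learner may know everything except $u$. For (a) and (b), let $H\ge2$ and $q\ge1$, and suppose that*

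$$\Gamma:=C\,(Hk\log(nq))^7\le n,\qquad \tau\ge(\Gamma/n)^{k/2}.$$

*(a) There is an oracle of tolerance $\tau$ with the following property. After $q$ queries on windows of length $H$, any unit vector $\hat u$ that a learner outputs has $\mathbb E\langle\hat u,u\rangle^2\le2/n$. Any forecaster that it outputs has expected excess log loss at least $G$.*

*(b) If instead each answer is $\mathbb E_uF$ plus independent $N(0,s^2)$ noise, then $\mathbb E\langle\hat u,u\rangle^2\le2/n+q\tau/s$.*

*(c) If $4CD^3\le n$, every polynomial $F(\mathbf x_1,\dots,\mathbf x_T)$ of degree at most $D$ satisfies*

$$\big(\operatorname{avg}_u\mathbb E_uF-\mathbb E_0F\big)^2\le\Big(e^{2T(CD^3/n)^k}-1\Big)\operatorname{Var}_0F .$$

**Proof Sketch:** The full proofs are in Appendix B. Under $P_0$, the backward residuals are standard Gaussian. At a reset, the residual is a shifted copy of $d_{t-1}/\sigma$, whose variance is larger. The square of a degree-$k$ polynomial can amplify this discrepancy by about $\lambda^k$. A reset therefore becomes visible when $\theta\lambda^k$ is large.

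Below that threshold, Gauss quadrature cancels the discrepancy. A fixed-point equation then makes the innovation law dominate the stationary law, which forces resets in forward time. Since the backward residuals are independent, the lower bounds reduce to Hermite calculations for a product measure.

**Discussion of the Lower Bound:** A random guess has $\mathbb E\langle\hat u,u\rangle^2=1/n$, so the learner in (a) achieves essentially nothing. The bound passes to every larger model class, including classes with nonlinear mixing.

**Gradient training.** A clipped coordinate of the population gradient of a loss on windows is a statistical query. This includes the LSTD objective with both of its constraints. At $\theta=1/n$ and $H\le n^{1/8}$, part (b) rules out recovery of $u$ with polynomially many parameters and steps and inverse-polynomial Gaussian gradient noise.

**Scope.** The lower bounds are unconditional, but they concern the stated models of computation. They do not cover every polynomial-time algorithm, or noiseless single-sample gradient descent. The forecasting gap is for log loss, and we claim none for squared error. The results are asymptotic, with constants that we have not optimized.

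## 4 An Online Disentanglement Algorithm

### Algorithm Overview

For a polynomial $P$ on $\mathbb R^n$, let $P^\sharp(y)=\mathbb EP(y+i\mathbf g)$, where $\mathbf g\sim N(0,\mathrm{Id})$ and $P$ is extended to $\mathbb C^n$ as a polynomial. For $1\le j\le2k_+$, define entrywise

$$F_j(y)=\frac1{\sqrt{j!}}\begin{cases}(|y|^{j-1}y)^\sharp,&j\text{ odd},\\ (|y|^{j-2}yy^\top)^\sharp,&j\text{ even}.\end{cases}$$

The algorithm maintains the running averages of $F_j(\mathbf x_t)$ and $F_j(\mathbf y_t)$. It selects the average with the largest Euclidean or Frobenius norm. It returns that vector after normalization, or the leading singular vector of that matrix.

By rotation equivariance, $F_j(y)$ is a combination of $y$, $yy^\top$ and $\mathrm{Id}$, with coefficients that are polynomials in $|y|^2$. The memory and the number of arithmetic operations per step are therefore $O(k_+^2n^2)$.

### Recovery Guarantees

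**Theorem 3 (Upper Bounds).** *Let $k=k_+$ and $0<\epsilon<1$. For every model (1)–(3), each of the following returns a unit vector within $\epsilon$ of $\pm u$ with probability at least $0.9$.*

*(a) The algorithm above, on one trajectory of length $k^{Ck}n^{k+1}\epsilon^{-2}$. It can also be run with $O(kn^2)$ queries, $H=2$ and $\tau^{-2}=k^{Ck}n^{k+3}\epsilon^{-4}$.*

*(b) If the $I_t$ are observed, a polynomial-time algorithm on a trajectory of length $Cn^2\theta^{-3}\epsilon^{-2}$. It can also be run with $O(n^2)$ queries that may depend on $I_t$, of tolerance $(\theta\epsilon/n)^C$.*

*(c) If the $I_t$ are unobserved, an estimator with unlimited computation on a trajectory of length $n\log n\,(\theta\epsilon)^{-C}$.*

### Complexity Summary

Fix a small $\epsilon$, and let $n\to\infty$ and $\theta\to0$ with $\log(1/\theta)=n^{o(1)}$. Then $k_\pm=(1+o(1))\kappa$ and $k^{Ck}=n^{o(\kappa)}$. Theorems 2 and 3 give the following worst-case costs.

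| Intervention times | Learner | Cost |
|---|---|---|
| Known | Polynomial time | $O(n^2\theta^{-3})$ samples |
| Unknown | Unlimited computation | $n\log n\cdot\theta^{-O(1)}$ samples |
| Unknown | Statistical queries, with $H,\log q=n^{o(1)}$ | $\tau^{-2}\ge n^{(1-o(1))\kappa}$ |
| Unknown | The online algorithm | $T$ and $\tau^{-2}$ at most $n^{(1+o(1))\kappa}$ |

## 5 Summary

In the model (1)–(3), unknown interventions determine the two blocks from polynomially many samples. Finding the blocks with statistical queries on short windows costs $n^{(1+o(1))\kappa}$ in the regime above. Assumptions A1–A3 alone therefore cannot support a polynomial statistical-query guarantee. The optimal exponent for several short-term coordinates remains open.

## A. Related Works

### Causal Representation Learning

Hälvä et al. (2021), Yao et al. (2022), Song et al. (2024) and Tolle et al. (2026) give conditions for identifying temporal latent variables. Zhou et al. (2026) give a computational gap for invariant subspaces across environments, under a hardness hypothesis. Our question is the computational effect of hiding the intervention times. We do not use the identification theorem of Cai et al.

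### Non-Gaussian Component Analysis

Blanchard et al. (2006) introduced the problem of finding a non-Gaussian direction from independent samples. The route from quadrature and moment matching to query lower bounds is due to Diakonikolas, Kane and Stewart (2017). Diakonikolas et al. (2024) use truncation to remove their chi-squared condition. Theorem 2(a) adapts these ideas to windows and growing degree.

The coupling in Theorem 2(b) is in the spirit of Abbe and Sandon (2020). The calculation in Theorem 2(c) follows Mao and Wein (2021) and Dudeja and Hsu (2022). Our algorithm is a partial-trace estimator (Hopkins et al. 2016; Dudeja and Hsu 2022), related to the reweighted PCA of Tan and Vershynin (2018).

The closest quasi-polynomial bounds concern Gaussian mixtures whose weights are at least $w$. There the exponent is $\Theta(\log(1/w))$, up to unspecified constants (Buhai and Steurer 2023; Diakonikolas et al. 2025). Diakonikolas, Kane and Stewart (2018) match moments while keeping a prescribed Gaussian component.

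These constructions do not give a reset chain, where the component to be hidden involves the stationary law of the process being constructed. Theorem 1 handles this dependence and determines the leading constant of the exponent.

### Noncausal Autoregression

Gouriéroux and Zakoïan (2017) and Fries (2018) study heavy-tailed backward autoregressions, which are Markov in forward time and exhibit crashes. We borrow the idea of obtaining crashes by time reversal. Their stable innovations have infinite variance, whereas ours must match many Gaussian moments. Our fixed point is obtained by the contraction method (Rösler 1992).

## B. Proof

### B.1 Hermite Estimates

We use the identities $h_j'=\sqrt j\,h_{j-1}$, $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and $h_j(x)=\mathbb E(x+iZ)^j/\sqrt{j!}$. We also use Mehler's formula (Szegő 1975),

$$\sum_jt^jh_j(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)},\qquad0\le t<1. \tag{B.1}$$

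Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for polynomials of degree $j$ and $p\ge2$.

For $\xi\in\{d_t,e_t\}$, the tail condition and Cauchy–Schwarz give $\mathbb Ee^{\sigma|\xi|/4}\le4$, so $\|\xi\|_p\le Cp$. The integral formula for $h_j$ and the bound $j!\ge(j/e)^j$ then give, for $j,p,B\ge1$,

$$\|h_j(\xi)\|_p\le(Cp\sqrt j)^j,\qquad \sup_{|x|\le B}|h_j(x)|\le(4B)^j. \tag{B.2}$$

**Lemma 1.** *Let $a_j=\mathbb Eh_j(Z/\sigma)^2$ and $A_k=\sum_{j\le k}a_j$.*

1. *For $j\ge1$, we have $\lambda^j/(2\sqrt j)\le a_j\le\lambda^j$.*
2. *For every real $b$, we have $\mathbb Eh_j(Z/\sigma+b)^2\ge a_j$.*
3. *If $\deg p\le k$, then $\mathbb Ep(Z)^2\le A_k\,\mathbb Ep(\sigma Z)^2$.*

*Proof.* Integrating (B.1) gives, for $0\le t<1/\lambda$,

$$\sum_jt^j\,\mathbb Eh_j(Z/\sigma+b)^2=\frac{\exp\big(b^2t/(1-\lambda t)\big)}{\sqrt{(1-t)(1-\lambda t)}}.$$

The numerator has constant term one. It and $((1-t)(1-\lambda t))^{-1/2}$ both have nonnegative Taylor coefficients, which proves item 2.

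At $b=0$ we get $a_j=\sum_ic_ic_{j-i}\lambda^i$, where $c_i=4^{-i}\binom{2i}i$. Item 1 follows from $\sum_ic_ic_{j-i}=1$ and $c_j\ge1/(2\sqrt j)$. For item 3, expand $p$ in the polynomials $h_j(x/\sigma)$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 1(a)

Let $k=k_+$ be the least positive integer with $\theta\lambda^k\ge4\sqrt k$. Then $\kappa\le k\le\kappa+C\log\kappa$ and $\theta a_k\ge2$.

Suppose that the conclusion fails. For $\deg p\le k$ and $\xi\in\{d_0,e_1\}$, expand $p^2$ in Hermite polynomials. Cauchy–Schwarz and hypercontractivity give

$$|\mathbb Ep(\xi)^2-\mathbb Ep(Z)^2|\le18^{-k}\sqrt{2k}\,3^k\,\mathbb Ep(Z)^2\le\tfrac14\mathbb Ep(Z)^2 .$$

On the event $I_1=1$, the variable $d_1$ has law $\nu$ and is independent of $d_0$. Therefore, by Lemma 1,

$$\frac54\ge\mathbb Eh_k(e_1)^2\ge\theta\int\mathbb Eh_k\Big(\frac{d_0-\rho y}\sigma\Big)^2\nu(dy)\ge\frac34\theta a_k\ge\frac32 .$$

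This is a contradiction. ∎

### B.3 Proof of Theorem 1(b)

Let $k$ be large, and let $\beta\le1/10$ be a positive constant to be chosen in Step 5. Put

$$\eta=\frac1{5A_k},\qquad\delta=\frac{\beta\sigma}{\sqrt k}.$$

By Lemma 1, $\eta\ge c\lambda^{-k}$, and $\eta\to0$ as $k\to\infty$.

Let $\Lambda$ have density $\frac12\operatorname{sech}(\pi x/2)$. It has variance one and $\mathbb Ee^{t\Lambda}=1/\cos t$ for $|t|<\pi/2$. Hence, on real polynomials, the operator $p\mapsto\mathbb Ep(\cdot+\delta\Lambda)$ has inverse $\cos(\delta\partial)p=\operatorname{Re}p(\cdot+i\delta)$.

**Step 1: cancelling a Gaussian component.** Define

$$\mathcal L(p)=\mathbb E\operatorname{Re}p(\sigma Z+i\delta)-\eta\,\mathbb E\operatorname{Re}p(Z+i\delta).$$

For $s\in\{\sigma,1\}$, write $\|p\|_{(s)}^2=\mathbb E|p(sZ)|^2$. If $\deg p\le k$, then $\|p'\|_{(s)}\le(\sqrt k/s)\|p\|_{(s)}$. Taylor's formula gives $\|p(\cdot+i\delta)-p\|_{(s)}\le(e^\beta-1)\|p\|_{(s)}$, and so

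$$\big|\mathbb E\operatorname{Re}p(sZ+i\delta)^2-\|p\|_{(s)}^2\big|\le(e^{2\beta}-1)\|p\|_{(s)}^2\le\tfrac14\|p\|_{(s)}^2 .$$

Together with item 3 of Lemma 1, this yields

$$\tfrac12\|p\|_{(\sigma)}^2\le\mathcal L(p^2)\le\tfrac54\|p\|_{(\sigma)}^2\qquad(\deg p\le k). \tag{B.3}$$

The Gauss quadrature theorem (Chihara 1978) applies to any linear functional that is positive on nonzero squares of degree at most $2k$. It gives distinct real nodes $b_1,\dots,b_k$ and weights $w_i>0$ with $\mathcal L(p)=\sum_iw_ip(b_i)$ for $\deg p\le2k-1$. In particular $\sum_iw_i=1-\eta$.

Let $X=b_i$ with probability $w_i/(1-\eta)$, and let $W=X+\delta\Lambda$, with the two terms independent. Applying $\mathcal L$ to $\mathbb Ep(\cdot+\delta\Lambda)$ shows that

$$(1-\eta)\mathbb Ep(W)+\eta\,\mathbb Ep(Z)=\mathbb Ep(\sigma Z)\qquad(\deg p\le2k-1). \tag{B.4}$$

Let $\ell_i$ be the Lagrange polynomials of the nodes. Then $w_i=\mathcal L(\ell_i^2)$ and $w_ib_i=\mathcal L(x\ell_i^2)$. Cauchy–Schwarz for $\mathcal L$, (B.3) and the three-term recurrence give

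$$b_i^2\le\frac{\mathcal L(x^2\ell_i^2)}{\mathcal L(\ell_i^2)}\le\frac52\cdot4k\sigma^2=10k\sigma^2. \tag{B.5}$$

Thus $\mathbb EX^{2j}\le(10j)^j$ for all $j\ge1$, by (B.3) when $j<k$ and by (B.5) otherwise. Also $\mathbb EX=0$. So $X$ is sub-Gaussian with an absolute constant, and $\mathbb Ee^{tW}\le e^{c_0t^2}$ for $|t|\le1$, with $c_0$ absolute.

**Step 2: replacing that component by the stationary law.** Given a law $f$, let $d\sim f$, and independently let

$$V\sim\mu:=(1-\eta)\operatorname{law}(W)+\eta f .$$

The map $f\mapsto\operatorname{law}(\rho d+V)$ contracts the Wasserstein-1 distance by the factor $\rho+\eta<1$.

Put $c_1=(c_0+1)/\sigma^2$, and consider the laws with $\mathbb Ee^{td}\le e^{c_1t^2}$ for all $|t|\le1$. This set is nonempty, and it is closed by Fatou's lemma. Once $\eta e^{c_1}\le1$, it is also invariant, because

$$\mathbb Ee^{t(\rho d+V)}\le e^{(\rho^2c_1+c_0)t^2}\big(1+\eta(e^{c_1t^2}-1)\big)\le e^{(\rho^2c_1+c_0+1)t^2}=e^{c_1t^2}.$$

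The map therefore has a fixed point $f$ in this set.

We show by induction that $d$ has the moments of $Z$, and $V$ those of $\sigma Z$, up to degree $2k-1$. Assume this below degree $j$, and put $m=\mathbb Ed^j-\mathbb EZ^j$. By (B.4), $\mathbb EV^j-\mathbb E(\sigma Z)^j=\eta m$. Comparing the binomial expansions of $\rho d+V$ and $\rho Z'+\sigma Z$ gives $m=(\rho^j+\eta)m$. Hence $m=0$.

Splitting the Taylor series of $\cosh$ at degree $2k$ now gives, for large $k$,

$$\mathbb E\cosh(d/2)\le e^{1/8}+4^{-k}\,\mathbb E\cosh d\le2 .$$

Since $f=\mu*\operatorname{law}(\rho d)$, iterating the definition of $\mu$ gives

$$\mu=(1-\eta)\sum_{i\ge0}\eta^i\,\operatorname{law}(W)*\operatorname{law}(\rho d)^{*i}.$$

Both $\mu$ and $f$ are thus convolutions of the law of $\delta\Lambda$ with probability measures. Their densities, denoted by the same letters, are smooth, positive and at most $1/(2\delta)$. Their logarithms are $(2/\delta)$-Lipschitz.

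**Step 3: reversing time.** Let the $V_t$ be independent with law $\mu$, and put $d_t=\sum_{i\ge0}\rho^iV_{t+1+i}$. This process is stationary with marginal $f$ and satisfies $d_{t-1}=\rho d_t+V_t$. Thus $e_t=V_t/\sigma$, and $e_1,\dots,e_T,d_T$ are independent.

The process is Markov backwards in time, and hence also forwards. Since $\mu\ge\eta f$, its forward transition density satisfies

$$r(x,y)=\frac{f(y)\,\mu(x-\rho y)}{f(x)}\ge\eta f(y)e^{-2|y|/\delta}\ge\frac\eta2f(y)\operatorname{sech}(2y/\delta). \tag{B.6}$$

The right side does not depend on $x$. This is the reset component.

**Step 4: the reset rate.** We bound its mass by the Chebyshev–Markov–Stieltjes argument. Let $N\in\{k-1,k\}$ be odd, and let $0<z_1<z_2<\cdots$ be the positive roots of $h_N$. The polynomial

$$p(y)=(1-y^2/z_1^2)\prod_{i\ge2}(1-y^2/z_i^2)^2$$

has degree $2N-4$ and satisfies $p\le\mathbf 1_{(-z_1,z_1)}$. It equals one at zero and vanishes at the other roots of $h_N$. In the $N$-point Gauss–Hermite rule, the weight of zero is $1/(Nh_{N-1}(0)^2)\ge1/N$. Hence

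$$\Pr(|d|<z_1)\ge\mathbb Ep(d)=\mathbb Ep(Z)\ge1/k .$$

The function $\psi=e^{-y^2/4}h_N$ vanishes at zero and solves $\psi''+(N+\frac12-\frac{y^2}4)\psi=0$. The coefficient is at least $N$ on $[0,\sqrt2]$. For $N\ge5$, Sturm comparison therefore gives $z_1\le\pi/\sqrt N\le4/\sqrt k$.

It follows that the right side of (B.6) has mass at least $\frac\eta{2k}e^{-8/(\beta\sigma)}\ge c\lambda^{-k}/k$. Let $k=k_-$ be the largest integer with $c\lambda^{-k}/k\ge2\theta$. Then $\kappa-C\log\kappa\le k\le\kappa$, and $k$ is as large as required when $\theta_0$ is small.

Normalize the right side of (B.6) to a density $\nu$. Then $Q=(r-\theta\nu)/(1-\theta)$ is a smooth positive transition density, and $(d_t)$ is a $\theta$-reset chain.

**Step 5: predictability.** Let $J$ be the union of the intervals with centres $b_i$ and radius $\delta/\sqrt\beta=\sigma\sqrt{\beta/k}$. Chebyshev's inequality gives $\Pr(V\in J)\ge(1-\eta)(1-\beta)\ge1/2$.

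By Cauchy–Schwarz, (B.3), and (B.1) at $t=1-1/k$,

$$1=\ell_i(b_i)^2\le2w_i\sum_{j<k}h_j(b_i/\sigma)^2\le2e\,w_i\sqrt k\,e^{b_i^2/(2\sigma^2)}.$$

By (B.5), the density of $\sigma Z$ varies by at most an absolute factor on each interval. Consequently, with absolute constants $C',C''$,

$$\Pr(\sigma Z\in J)\le C'\sqrt{\beta/k}\sum_ie^{-b_i^2/(2\sigma^2)}\le C''\sqrt\beta .$$

Data processing gives $\mathrm{KL}(e_1\|Z)\ge\frac12\log(1/(C''\sqrt\beta))-\log2$. Choose $\beta$ so that this is at least $2G+3$.

**Step 6: the assumptions of Cai et al.** Use $u$ and an orthonormal basis of $u^\perp$ as latent coordinates. The transition density is smooth and positive and factors over these coordinates, which is A1. The mixing is orthogonal, which gives A2.

For one short-term coordinate, A3 requires that $x\mapsto\partial_x\partial_y\log r(x,y)$ not vanish identically, for each $y$. This function equals $-\rho(\log\mu)''(x-\rho y)$. It cannot vanish identically, because a density on $\mathbb R$ cannot have an affine logarithm. ∎

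### B.4 Proof of Theorem 2

Change variables linearly from $(\mathbf x_1,\dots,\mathbf x_H)$ to

$$(Y_1,\dots,Y_H)=(\mathbf y_2,\dots,\mathbf y_H,\mathbf x_H).$$

The Gaussian autoregression is reversible, so under $P_0$ these vectors are independent and standard Gaussian. Under $P_u$ they remain independent, and only the laws of $\xi_t=\langle u,Y_t\rangle$ change. The likelihood ratio is a product of functions of the $\xi_t$, each at most $Ck\,e^{\xi_t^2/2}$.

**Step 1: truncation.** Put $B=C_1k\log n$, and define

$$L_u=\frac{dP_u}{dP_0}\mathbf 1\{\max_t|\xi_t|\le B\},\qquad\alpha_{t,j}=\mathbb E_u\big[h_j(\xi_t)\mathbf 1\{|\xi_t|\le B\}\big].$$

For $1\le j<2k$, moment matching gives $\alpha_{t,j}^2\le\mathbb E_uh_j(\xi_t)^2\,P_u(|\xi_t|>B)$. Since $k\le n$, the exponential tail and (B.2) let us choose $C_1$ so that

$$P_u(|\xi_t|>B)\le n^{-2k},\qquad\sum_{1\le j<2k}\alpha_{t,j}^2\le n^{-2k},\qquad L_u\le e^{HB^2}.$$

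Also $\alpha_{t,0}\le1$ and $|\alpha_{t,j}|\le(4B)^j$. Hermite orthogonality gives

$$\mathbb E_0L_uL_v=\prod_{t=1}^H\sum_j\alpha_{t,j}^2\langle u,v\rangle^j. \tag{B.7}$$

**Step 2: averaging over a set of directions.** Let $A$ be any subset of the sphere of measure at least $1/(2nq)$, and let $\bar L_A=\operatorname{avg}_{u\in A}L_u$. Put

$$\gamma=(\Gamma/n)^k\le1,\qquad\omega^2=\frac2n\big(HB^2+\log(4nq)+2k\log n\big).$$

If the constant in $\Gamma$ is large enough, then $(16B^2\omega)^2\le\Gamma/(100Hn)$ and $n^{-2k}\le\gamma/(100H)$.

For independent uniform $u,v\in A$, the spherical cap bound gives $\Pr(|\langle u,v\rangle|>\omega)\le4nq\,e^{-n\omega^2/2}$. Such pairs contribute at most $n^{-2k}$ to $\mathbb E_0\bar L_A^2$. For the other pairs, each factor in (B.7) is at most

$$1+n^{-2k}+2(16B^2\omega)^{2k}\le1+0.03\gamma/H .$$

Thus $\mathbb E_0\bar L_A^2\le1+0.05\gamma$. Since $\mathbb E_0\bar L_A\ge1-0.01\gamma$, we obtain $\mathbb E_0(\bar L_A-1)^2\le0.07\gamma$. For every query $F$, it follows that

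$$\big|\operatorname{avg}_{u\in A}\mathbb E_uF-\mathbb E_0F\big|\le\sqrt{0.07\gamma}+0.01\gamma<\tau .$$

Consequently, neither of the sets $\{u:\pm(\mathbb E_uF-\mathbb E_0F)>\tau\}$ has measure as large as $1/(2nq)$. Hence

$$\Pr_u\big(|\mathbb E_uF-\mathbb E_0F|>\tau\big)\le1/(nq). \tag{B.8}$$

**Step 3: part (a), recovery.** The oracle answers $\mathbb E_0F$ whenever this is within tolerance, and $\mathbb E_uF$ otherwise. Fix the learner's random bits, and consider the queries it makes when all answers are $\mathbb E_0F$.

By (B.8), there is a set $U$ of measure at least $1-1/n$ on which this is the actual run. The output is constant on $U$. A fixed unit vector has mean squared overlap $1/n$ with $u$, so $\mathbb E\langle\hat u,u\rangle^2\le2/n$.

**Step 4: part (a), forecasting.** Let $p_0$ be the transition density of $P_0$. In the formula (B.6) for $r$, the two marginal terms cancel in expectation by stationarity. Hence

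$$\mathbb E_u\log(p_u/p_0)=\mathrm{KL}(e_1\|Z)\ge2G+3 .$$

Let $\bar P$ be the average over $u\in U$ of the window laws, and let $\hat p$ be the output on $U$. Since $\mathbb E_0(\hat p/p_0)=1$, the variational formula for relative entropy gives $\mathbb E_{\bar P}\log(\hat p/p_0)\le\mathrm{KL}(\bar P\|P_0)$.

Put $M_u=dP_u/dP_0-L_u$. Convexity gives $(a+b)\log(a+b)\le a\log2a+b\log2b$, and we also have $\log2a\le a$. With Jensen's inequality, these yield

$$\mathrm{KL}(\bar P\|P_0)\le\mathbb E_0\bar L_U^2+\operatorname{avg}_{u\in U}\mathbb E_0[M_u\log2M_u]\le2+(Hn^{-2k})^{1/2}\,CHk\le3 .$$

The second inequality uses Cauchy–Schwarz under $P_u$ and the bound $\log(dP_u/dP_0)\le H\log(Ck)+\sum_t\xi_t^2/2$. The third uses $\Gamma\le n$.

The average excess loss on $U$ is therefore at least $2G$. The excess is nonnegative elsewhere, and $U$ has measure at least $1/2$. This proves (a).

**Step 5: part (b).** Couple the noisy run under $P_u$ with the noisy run under $P_0$, one answer at a time. The latter run is independent of $u$. Two Gaussians of variance $s^2$ whose means differ by at most $\tau$ have total variation distance at most $\tau/s$.

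By (B.8), the runs separate with probability at most $q\,(1/(nq)+\tau/s)$. Adding the overlap $1/n$ of the run under $P_0$ proves (b).

**Step 6: part (c).** Use the same change of variables with $H=T$; it preserves degree. Put $m_{t,j}=\mathbb E_uh_j(\xi_t)$. These numbers vanish for $1\le j<2k$, and $m_{t,j}^2\le(CD)^j$ for $j\le D$, by (B.2).

Integrating out the directions orthogonal to $u$ gives

$$\mathbb E_uF=\mathbb E_0\Big[F\sum_{|\mathbf j|\le D}\prod_tm_{t,j_t}h_{j_t}(\langle u,Y_t\rangle)\Big].$$

Average over $u$ and apply Cauchy–Schwarz. The left side of (c) is at most $\operatorname{Var}_0F$ times

$$\sum_{0<|\mathbf j|\le D}\mathbb E\langle u,v\rangle^{|\mathbf j|}\prod_tm_{t,j_t}^2\le\Big(1+\sum_{j\ge2k}(CD^3/n)^{j/2}\Big)^T-1 .$$

Here $u,v$ are independent and uniform, and we used $0\le\mathbb E\langle u,v\rangle^i\le(i/n)^{i/2}$. Summing the geometric series proves (c). ∎

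### B.5 Proof of Theorem 3

**Lemma 2.** *If $\Phi_t=\Phi(\mathbf x_{t-1},I_t,\mathbf x_t)$ is square integrable, then*

$$\operatorname{Var}\Big(\frac1T\sum_{t\le T}\Phi_t\Big)\le\frac{C\operatorname{Var}\Phi_1}{\theta T}.$$

*Proof.* Let $K=(1-\theta)Q+\theta\nu$. Take $\varphi\in L^2$ with stationary mean zero, and put $a=\int\varphi\,d\nu$. This is finite because the stationary law dominates $\theta\nu$. We have $K\varphi-a=(1-\theta)Q(\varphi-a)$, so Jensen's inequality gives

$$(K\varphi-a)^2\le(1-\theta)K[(\varphi-a)^2].$$

Integrating yields $\|K\varphi\|_2^2\le(1-\theta)\|\varphi\|_2^2$. The Gaussian transition has norm $\rho$ on centred functions. The product transition therefore has norm at most $\max(\rho,\sqrt{1-\theta})\le1-c\theta$ on them.

By the Markov property, $|\operatorname{Cov}(\Phi_0,\Phi_t)|\le(1-c\theta)^{t-1}\operatorname{Var}\Phi_1$ for $t\ge1$. Summing the covariances proves the lemma. ∎

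**Part (a).** Let $Y\in\{\mathbf x_t,\mathbf y_t\}$ and $\xi=\langle u,Y\rangle$. In any orthonormal basis, the operation $\sharp$ replaces each monomial by the corresponding product of monic Hermite polynomials. Choose a basis containing $u$. Only the pure power of $\xi$ survives the expectation, so

$$\mathbb EF_j(Y)=\mathbb Eh_j(\xi)\cdot u\ \ (j\text{ odd}),\qquad\mathbb EF_j(Y)=\mathbb Eh_j(\xi)\cdot uu^\top\ \ (j\text{ even}).$$

Let $F$ be one entry of $F_j$. Its squared Gaussian $L^2$ norm equals the squared Frobenius norm of the symmetric tensor of the underlying homogeneous polynomial. That tensor is the symmetrization of a product of at most $k-1$ identity matrices and one or two unit vectors. So the squared norm is at most $n^{k-1}$.

Write $F=\sum_{l\le j}h_l(\xi)R_l$, where the $R_l$ are polynomials in the Gaussian component of $Y$. Then $\sum_l\|R_l\|_2^2\le n^{k-1}$. Independence, (B.2) and hypercontractivity give

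$$\|F(Y)\|_p\le M_p:=(pk)^{Ck}n^{(k-1)/2}\qquad(p\ge2).$$

There are at most $4kn^2$ entries in total, and $1/\theta\le\lambda^k$. By Lemma 2, the total mean squared error of the averages is at most $k^{Ck}n^{k+1}/T$. For the stated trajectory length, Markov's inequality shows that, with probability $0.9$, every average has error at most $\zeta=18^{-k}\epsilon/20$.

By Theorem 1(a), the selected average has a true coefficient of magnitude at least $0.9\cdot18^{-k}$. It is thus a multiple of $u$ or $uu^\top$ with relative error at most $\epsilon/18$. Its direction or leading singular vector is within $\epsilon$ of $\pm u$.

For the query version, clip each entry at $L=M_p\,kn/\epsilon$, where $p=C_2k$, and divide by $L$. The clipping bias is at most $M_p(\epsilon/(kn))^{p-1}$. This is at most $\zeta/(2n)$ for a large constant $C_2$. Tolerance $\zeta/(2nL)$ then gives the same accuracy, and it is of the stated size.

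**Part (b).** Equations (2) and (3) give

$$\theta^{-1}\mathbb E[I_t\mathbf x_t\mathbf x_{t-1}^\top]-\theta^{-1}\mathbb E[I_t\mathbf x_t]\,\mathbb E[\mathbf x_{t-1}]^\top=\rho\,(\mathrm{Id}-uu^\top).$$

Replace the three expectations by time averages. The entries in the first two have second moments at most $C\theta^{-2}$, and those in the third at most $C$. Moreover, $\|\mathbb E\mathbf x_t\|\le C$ and $\|\mathbb E[I_t\mathbf x_t]\|\le C$.

By Lemma 2, for the stated $T$ the resulting matrix has Frobenius error at most $Cn/\sqrt{\theta^3T}$ with probability $0.9$. Subtract it from $\rho\,\mathrm{Id}$ and take the leading singular vector. For the query version, clip the entries at a polynomial level $L$, which causes bias at most $C\theta^{-2}/L$.

**Part (c).** For $\xi\in\{d_0,e_1\}$, put $\chi_\xi(t)=|\mathbb Ee^{it\xi}-e^{-t^2/2}|$. Then $\chi_\xi(t)\le\min(2,C|t|)$. Let

$$\Delta=\max_\xi\sup_te^{-\sigma^2t^2/4}\chi_\xi(t).$$

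For $s\in\{\sigma,1\}$, Fourier inversion shows that the densities of $\xi+sZ'$ and $Z+sZ'$ differ pointwise by at most $C\Delta$.

On a reset with $d_1=y$, we have $e_1+Z'=(d_0+\sigma Z'-\rho y)/\sigma$. Among intervals of a given length, the centred one has the largest Gaussian probability. So, for every $M>0$,

$$\Pr(|Z+Z'|>M)+CM\Delta\ge\Pr(|e_1+Z'|>M)\ge\theta\Pr(|Z/\sigma+Z'|>M)-CM\Delta .$$

The two Gaussian variances are $2$ and $1+\sigma^{-2}>2$. Taking $M=C\sqrt{\log(1/\theta)}$ with $C$ large gives $\Delta\ge\theta^C$. Since $\chi_\xi\le2$, there is an $R=C\sqrt{\log(1/\theta)}$ with

$$\Delta_*:=\max_\xi\max_{|t|\le R}\chi_\xi(t)\ge\theta^C .$$

For $Y\in\{\mathbf x_t,\mathbf y_t\}$, let $w_\perp$ be the component of $w$ in $u^\perp$. Then

$$\big|\mathbb Ee^{i\langle w,Y\rangle}-e^{-|w|^2/2}\big|=e^{-|w_\perp|^2/2}\chi_\xi(\langle u,w\rangle).$$

The estimator maximizes the empirical version of the left side over both choices of $Y$ and over $|w|\le R$. It returns $\hat w/|\hat w|$ for a maximizer $\hat w$.

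Suppose that the uniform empirical error is at most $\zeta\Delta_*$, where $\zeta\le1/4$. The true value at $\hat w$ is then at least $(1-2\zeta)\Delta_*$. This forces $|\hat w_\perp|^2\le8\zeta$ and $|\langle u,\hat w\rangle|\ge c\Delta_*$. Hence $\zeta=c\epsilon^2\Delta_*^2$ suffices.

For $N$ independent samples, symmetrization and the Rademacher contraction inequality bound the expected uniform error by $CR\sqrt{n/N}$. So $N=n(\theta\epsilon)^{-C}$ independent samples suffice with probability $0.95$.

Finally, after $m$ steps the chain has expected total variation distance at most $(1-\theta)^m+C\sqrt n\,\rho^m$ from stationarity. The first term comes from coupling at a reset, and the second from Pinsker's inequality for the Gaussian block. Keep one pair $(\mathbf x_{t-1},\mathbf x_t)$ every $C\theta^{-1}\log(nN)$ steps. The $N$ retained pairs are within total variation $0.05$ of independent pairs. This gives the stated trajectory length. ∎
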